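# Gap-Free Convergence of Oja's Algorithm for Streaming k-PCA

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper concerns the estimation of the $k$ leading eigenvectors of a symmetric matrix $A$ from one pass over $n$ independent unbiased observations. We show that Oja's algorithm, started at random, matches the matrix Bernstein guarantee of offline PCA up to logarithmic factors. Its output consists of the exact leading eigenvectors of a matrix within spectral distance $\tilde O(\sqrt{v/n}+M/n)$ of $A$, where $v$ and $M$ bound the variance and the size of the observations. Neither the bound nor the step sizes involve $k$ or any eigengap, and the observations may be asymmetric and of any rank. The main step is a gap-free bound on projection errors, which we prove by solving the recursion from both ends of the stream. We also derive gap-free guarantees for differentially private PCA.

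## 1 Introduction

Principal component analysis (PCA) asks for the $k$ leading eigenvectors of a symmetric $d\times d$ matrix $A$ that is seen only through noisy observations $A_1,\dots,A_n$. When these arrive in a stream, or from clients who each participate once, storing their average can be too expensive. Oja's algorithm [Oja82] keeps only $k$ orthonormal vectors. At time $t$ it multiplies them by $I+\eta_tA_t$ and orthonormalizes the result.

The natural benchmark is offline PCA. By the matrix Bernstein inequality, the average of the observations is within $\tilde O(\sqrt{v/n}+M/n)$ of $A$. Offline PCA therefore returns exact eigenvectors of a nearby matrix, for every $k$ and every spectrum. Attempts to match this in one pass fall into three groups: analyses with an eigengap, gap-free analyses, and noisy power methods (see Section 2).

Jain et al. [JJK+16] matched the benchmark for $k=1$ under a gap. They listed several components, Rayleigh quotient bounds and high-probability bounds as open problems. Allen-Zhu and Li [AL17] obtained gap-free results for $k>1$, for rank-one updates and at a sample cost that grows with $k$. Huang, Niles-Weed and Ward [HNW21] allowed general updates, but needed a gap and a burn-in period proportional to $k$. They asked for gap-free rates beyond rank-one updates, and pointed out that their step sizes require knowledge of the gap.

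In this work, we settle these questions up to logarithmic factors. We start from an idea that Su, Xu and Yang [SXY22] used for federated mixed regression: orthogonal iteration has small *projection errors*, suitably weighted, even when its iterate is far from the leading eigenspace. Their iteration multiplies by the same matrix in every round. We establish bounds of this kind when the matrix changes in every round and a single observation may be mostly noise.

**Contributions.**

- We prove that Oja's algorithm has backward error $\tilde O(\sqrt{v/n}+M/n)$ for every $k$, with polylogarithmic dependence on the failure probability. One step-size schedule gives the gap-free guarantees and also the gap-dependent ones, at every index where a gap happens to exist.
- The proof rests on an estimate that holds for all trajectories of a random matrix product at once and needs no spectral separation. It implies that every singular value of the product is within a constant factor of its noiseless value.
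- We obtain gap-free spectral-norm guarantees for private $k$-PCA, both for sub-Gaussian records and for incoherent matrices.

## 2 Related Work

**Analyses with an Eigengap:** The analysis of [JJK+16] views Oja's algorithm as one power step with a random matrix product, a viewpoint that we adopt. For general $k$, [HNW21] reaches a nearly offline rate after a burn-in of order $kM^2/(\delta^2\,\mathrm{gap}^2)$, where $\delta$ is the failure probability. The concentration bounds for products in [HNTW22] measure deviations on the scale of the largest singular value. Our argument needs each singular value on its own scale.

**Gap-free Analyses:** Shamir [Sha16] treated $k=1$. For updates $a_ta_t^\top$ with $\|a_t\|\le1$, [AL17] obtains Rayleigh quotients within $\alpha$ of the top $k$ eigenvalues from $\tilde O(k/\alpha^2)$ samples. Their modified algorithm Oja++ bounds the Frobenius mass on eigenvalues below $\lambda_k-\Delta$, at a cost proportional to the sum of all eigenvalues above that level. Liang [Lia23] studies sub-Gaussian rank-one updates. Deflation reduces $k$-PCA to $k$ successive rank-one problems [JKL+24], each of which uses its own part of the stream.

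**Noisy and Private Power Methods:** The analyses in [HP14, BDWY16, AEM26] allow adversarial errors, provided that each error is small. In a stream this forces a large batch at every iteration. Private PCA for sub-Gaussian data has been studied under eigengap or spiked-model assumptions [LKJO22, CXZ24, DS25]. Ene and Nguyen [EN26] recently gave a gap-free analysis of a clipped noisy power method for the leading component of Gaussian data. The coherence-based bounds of [HP14, dON25] depend on a gap.

## 3 Problem Formulation

Let $A=U\Lambda U^\top\in\mathbb R^{d\times d}$ be symmetric, with $d\ge2$, eigenvalues $\lambda_1\ge\dots\ge\lambda_d$ and eigenvectors $u_1,\dots,u_d$. We observe $A_t=A+E_t$ for $t\in[n]$, where the $E_t$ are independent and

$$
\mathbb E E_t=0,\qquad \|A\|\le M,\qquad \|E_t\|\le M\ \text{a.s.},\qquad \max\{\|\mathbb E E_tE_t^\top\|,\|\mathbb E E_t^\top E_t\|\}\le v. \tag{1}
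$$

The $E_t$ need not be symmetric or identically distributed. For covariance updates $a_ta_t^\top$ with $\|a_t\|\le1$, one can take $M=1$ and $v=\lambda_1$.

For $Q\in\mathbb R^{d\times k}$ with orthonormal columns, define the *backward error*

$$
\mathrm{err}(Q;A)=\min_{\bar Q}\|A-\bar Q\Lambda\bar Q^\top\|,
$$

where $\bar Q$ ranges over orthogonal matrices whose first $k$ columns are $Q$. By Weyl's inequality, the leading eigenvectors of a symmetric $\hat A$ have backward error at most $2\|\hat A-A\|$. Taking $\hat A$ to be the symmetrized average gives the offline benchmark.

**Notations:** We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\sigma_j(X)$ for the $j$th largest singular value. The matrices $X_{\le j}$, $X_{<j}$ and $X_{\ge j}$ consist of the indicated columns of $X$. For symmetric $X$, the matrix $X_+$ is obtained by setting its negative eigenvalues to zero. Scalars added to matrices stand for multiples of $I$. The notation $\tilde O$ hides powers of $\log(dn/\delta)$.

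## 4 Main Results

Fix $\delta\in(0,1/2)$ and set

$$
\ell=\log\frac{dn}{\delta},\qquad h=\frac{2\ell}{n},\qquad \epsilon=\sqrt{v\ell h}+M\ell h,\qquad T=\frac1{100\,\ell\epsilon},\qquad \eta_t=\frac{hT}{(1+h)^{t}}. \tag{2}
$$

We assume throughout that $n\ge2\ell$. Then $h\le1$, $\ell\ge2$ and $e^\ell\ge4n$. Geometric decay of step sizes is familiar from least squares [GKKN19].

> **Algorithm 1 (Oja's algorithm).**
> 1. Draw $Q_0\in\mathbb R^{d\times k}$ with orthonormal columns uniformly at random, independently of the data.
> 2. For $t=1,\dots,n$, let $Q_t$ be the orthonormal factor in the QR decomposition of $(I+\eta_tA_t)Q_{t-1}$, where the triangular factor has positive diagonal.
> 3. Output $Q=Q_n$.

The first $j$ columns of $Q_t$ evolve exactly as they would in a run with $k=j$. Hence it suffices to analyze $k=d$, although the algorithm stores only $k$ columns.

### 4.1 Gap-free bounds on projection errors

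Our first result says that the first $j$ columns of $Q$ nearly avoid the eigenvalues well below $\lambda_j$. It also says that the columns from the $j$th onward nearly avoid those well above $\lambda_j$.

**Theorem 1.** *Assume (1) and let $k=d$. Set $\rho=2000\,\ell^2\epsilon$ and $\beta=85\,\ell\epsilon$. With probability at least $1-\delta$, for all $j\in[d]$,*

$$
\|(\lambda_j-\rho-A)_+\,Q_{\le j}\|\le\beta, \tag{3}
$$

$$
\|(A-\lambda_j-\rho)_+\,Q_{\ge j}\|\le\beta. \tag{4}
$$

The left side of (4) is the error made in projecting $(A-\lambda_j-\rho)_+$ onto the first $j-1$ columns of $Q$. The proof is in Appendix A.

**Remark 1 (Comparison to previous work).** The gap-free lemma of [SXY22] considers a fixed matrix within distance $\alpha$ of $\sum_{i\le k}x_ix_i^\top$. It shows that orthogonal iteration achieves $\|(I-QQ^\top)x_i\|\le3\sqrt\alpha$. We take three devices from its proof:

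- measuring weighted projection errors in place of angles;
- using the nested columns of the iteration to split the spectrum wherever the analysis prefers;
- testing against a unit vector orthogonal to the iterate.

That proof finds one splitting point by the pigeonhole principle, which costs a factor of $k$ in the number of iterations. Lemma 1 below lets us split anywhere, with no gap and with fresh noise in every round.

#### 4.1.1 Analysis of the trajectories

Let

$$
\Pi=(I+\eta_nA_n)\cdots(I+\eta_1A_1),\qquad z(x)=\prod_{t=1}^n(1+\eta_tx).
$$

Then $\mathrm{span}(Q_{\le j})=\Pi\,\mathrm{span}((Q_0)_{\le j})$.

A *cut* is a pair $(\theta,m)$ with $|\theta|\le M$, $0\le m\le d$ and $\lambda_m\ge\theta\ge\lambda_{m+1}$, where $\lambda_0=\infty$ and $\lambda_{d+1}=-\infty$. Given a cut, let $P_+$ project onto $\mathrm{span}(u_1,\dots,u_m)$, let $P_-=I-P_+$, and let $R=z(A)/z(\theta)$. Both $RP_-$ and $R^{-1}P_+$ have norm at most one.

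**Lemma 1.** *Fix a cut. With probability at least $1-\delta/(8d)$, the following hold for all $x\in\mathbb R^d$.*

*(i) If $y=\Pi x/z(\theta)$ and $g=P_-x+P_+y$, then*

$$
\|P_-(y-Rx)\|\le\tfrac14\|g\|,\qquad \|P_+(x-R^{-1}y)\|\le\tfrac14\|g\|, \tag{5}
$$

$$
\|(\theta-A)_+(y-Rx)\|\le42\,\ell\epsilon\,\|g\|. \tag{6}
$$

*(ii) If $y=\Pi^\top x/z(\theta)$ and $g=P_-x+P_+y$, then*

$$
\|(A-\theta)_+(x-R^{-1}y)\|\le42\,\ell\epsilon\,\|g\|. \tag{7}
$$

The idea is to solve the recursion forward in time on the range of $P_-$ and backward on the range of $P_+$, as in the Lyapunov–Perron method. Every propagator is then a contraction. That method normally uses a gap to sum the perturbations. We instead group them over dyadic time intervals, as in the Rademacher–Menshov inequality and the binary tree mechanism [DNPR10]. The grouped perturbations satisfy a linear equation whose coefficient matrix is a sum of independent centered terms, and the matrix Bernstein inequality shows that this matrix is small.

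Since the estimate is uniform in $x$, it applies to vectors that depend on the whole stream. A first consequence is the following.

**Lemma 2.** *If (5) holds for all $x$ at the cuts $(\lambda_j,j)$ and $(\lambda_j,j-1)$, then*

$$
\tfrac45z(\lambda_j)\le\sigma_j(\Pi)\le\tfrac54z(\lambda_j).
$$

### 4.2 Global convergence

Summing the bounds of Theorem 1 over spectral scales gives our main result.

**Theorem 2.** *Assume (1). For every $k\in[d]$, with probability at least $1-\delta$, Algorithm 1 satisfies*

$$
\mathrm{err}(Q;A)\le 3\cdot10^4\,\ell^2\epsilon=O\!\left(\ell^3\sqrt{\frac vn}+\ell^4\frac Mn\right).
$$

To our knowledge, no earlier analysis attains the offline rate for general $k$ without a gap. The usual measures of accuracy follow by standard perturbation arguments.

**Corollary 1.** *Suppose $Q=[q_1,\dots,q_k]$ has $\mathrm{err}(Q;A)\le\alpha$. Let $j\le\min\{k,d-1\}$, $P_j=Q_{\le j}Q_{\le j}^\top$ and $\mathrm{gap}_j=\lambda_j-\lambda_{j+1}$. Then:*

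1. *$|q_j^\top Aq_j-\lambda_j|\le\alpha$.*
2. *If $A\succeq0$, then $\|(I-P_j)A\|\le\lambda_{j+1}+\alpha$.*
3. *For every $\Delta>0$, the eigenvectors indexed by $\mathcal I=\{i:\lambda_i\le\lambda_j-\Delta\}$ satisfy $\|U_{\mathcal I}^\top Q_{\le j}\|\le\alpha/\Delta$. In particular, $\|\sin\Theta(Q_{\le j},U_{\le j})\|\le\alpha/\mathrm{gap}_j$.*
4. *$\sum_{i\le j}\lambda_i-\mathrm{tr}(P_jA)\le\min\{j\alpha,\ 4j\alpha^2/\mathrm{gap}_j\}$.*

For covariance updates with $\|a_t\|\le1$, item 1 needs $\tilde O(\lambda_1/\alpha^2+1/\alpha)$ samples, compared with $\tilde O(k/\alpha^2)$ in [AL17]. Item 3 removes the $k$-dependent burn-in of [HNW21] and the need to know the gap.

Our logarithmic factors are larger than those of the gap-dependent analyses. The Frobenius bounds of [AL17] can also be smaller than ours when the spectrum decays quickly. Apart from logarithms, however, the leading term of Theorem 2 is optimal under (1).

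**Proposition 1.** *Let $M\ge2\sqrt v>0$. For every estimator, streaming or not, there is an instance of (1) on which $\mathrm{err}(Q;A)\ge\frac14\sqrt{v/n}$ with probability at least $1/3$.*

These three results are proved in Appendix B.

### 4.3 Private PCA

For $\mu\in(0,1]$, call an algorithm *$\mu$-private* if its output laws on neighboring inputs have Rényi divergence of order $p$ at most $p\mu^2/2$, for all $p>1$. This is $\mu^2/2$-zCDP. It implies $(\mu^2/2+\mu\sqrt{2\log(1/\delta')},\delta')$-differential privacy for every $\delta'\in(0,1)$ [BS16].

**Theorem 3.** *In each setting below, Algorithm 1 with clipping and Gaussian noise is $\mu$-private on all inputs. The stated bound holds with probability at least $1-4\delta$.*

*(a) The input is $a_1,\dots,a_N\in\mathbb R^d$, and neighbors differ in one record. Suppose the records are i.i.d. with covariance $\Sigma$, that $\mathbb Ee^{\langle u,a_i\rangle}\le e^{\|u\|^2/2}$ for all $u$, and that $N\ge d+2\log(dN/\delta)$. With $n=N$ rounds,*

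$$
\mathrm{err}(Q;\Sigma)=\tilde O\!\left(\sqrt{\frac dN}+\frac{d\sqrt k}{\mu N}\right).
$$

*(b) The input is a symmetric matrix $A$, and neighbors differ by at most one in one symmetric pair of entries. Suppose $\|A\|\le B$ and $d\max_{i,j}U_{ij}^2\le\nu$, where $B$ and $\nu$ are given. With $n\ge\max\{B,2\ell\}$ rounds,*

$$
\mathrm{err}(Q;A)=\tilde O\big(\sqrt{k\nu}/\mu\big).
$$

Part (a) has the same dependence on $d$, $k$ and $N$ as the spiked-model rate of [CXZ24], for an arbitrary spectrum.

Part (b) removes the gap assumption from the coherence bound of [HP14, Theorem 1.4]. For $A\succeq0$ with a gap, it improves that bound by a factor of $\sqrt{\lambda_k/\mathrm{gap}_k}$, up to logarithms. Hardt and Price also asked how the power method performs under the captured-variance objective of [DTTZ14]. Item 4 of Corollary 1 gives such a guarantee for our damped iteration. The algorithms and proofs are in Appendix C.

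## Appendix A: Proofs for Section 4.1

### A.1 Properties of the step sizes

Since $\epsilon\ge M\ell h$, we have $\eta_tM\le hTM\le1/400$ and $T\le n/M$. In particular, each $I+\eta_tA_t$ is invertible. Summing a geometric series gives

$$
\max_t\eta_t\le hT,\qquad \sum_t\eta_t^2\le hT^2. \tag{8}
$$

Let $\tau_s=\sum_{t>s}\eta_t=T[(1+h)^{-s}-(1+h)^{-n}]$. Because $(1+h)^{-n}\le e^{-nh/2}=e^{-\ell}\le1/(4n)$,

$$
\tau_0\ge T/2,\qquad \eta_s=h\big(\tau_s+T(1+h)^{-n}\big)\le h(\tau_s+1/M).
$$

Hence, for $0\le\Delta\le2M$,

$$
\eta_s\,\Delta\, e^{-\Delta\tau_s/2}\le h(2/e+2)\le3h. \tag{9}
$$

For $-M\le a\le b\le M$, we also have

$$
0<\frac{1+\eta_ta}{1+\eta_tb}\le e^{-\eta_t(b-a)/2},\qquad\text{and so}\qquad \frac{z(a)}{z(b)}\le e^{-T(b-a)/4}. \tag{10}
$$

### A.2 Proof of Theorem 1

For each $j$, apply Lemma 1 at the cuts $(\lambda_j,j)$ and $(\lambda_j,j-1)$. Apply it also at one cut for each of the thresholds $\lambda_j\pm\rho$ that lies in $[-M,M]$. There are at most $4d$ cuts, so all the conclusions hold with probability at least $1-\delta/2$.

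Let $V$ contain the right singular vectors of $\Pi$, in decreasing order of singular value. It is independent of $Q_0$, so the conclusion of Lemma 5 (Appendix E) holds with probability at least $1-\delta/2$. We work on the intersection of these events. Note that $T\rho/4=5\ell$.

*Proof of (3).* Let $\theta=\lambda_j-\rho$. If $\theta<-M$, the left side is zero. Otherwise, take a unit vector $y\in\mathrm{span}(Q_{\le j})$. Write $y=\Pi x/z(\theta)$ with $x\in\mathrm{span}((Q_0)_{\le j})$. By Lemmas 2 and 5,

$$
z(\theta)=\|\Pi x\|\ge\sigma_j(\Pi)\|V_{\le j}^\top x\|\ge\tfrac45z(\lambda_j)e^{-4\ell}\|x\|.
$$

By (10), $\|x\|\le\frac54e^{-\ell}\le1/n$, and so $\|g\|\le2$. Since $2M/n\le\epsilon$, (6) gives

$$
\|(\theta-A)_+y\|\le\|(\theta-A)_+Rx\|+84\ell\epsilon\le2M/n+84\ell\epsilon\le\beta.
$$

*Proof of (4).* Let $\theta=\lambda_j+\rho$. We may assume $\theta\le M$. Take a unit vector $x$ orthogonal to $Q_{<j}$. Then $\Pi^\top x$ is orthogonal to $(Q_0)_{<j}$, so Lemmas 2 and 5 give

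$$
e^{-4\ell}\|\Pi^\top x\|\le\|V_{\ge j}^\top\Pi^\top x\|\le\sigma_j(\Pi)\le\tfrac54z(\lambda_j).
$$

By (10), $y=\Pi^\top x/z(\theta)$ has norm at most $1/n$, and again $\|g\|\le2$. Now (7) yields

$$
\|(A-\theta)_+x\|\le\|(A-\theta)_+R^{-1}y\|+84\ell\epsilon\le2M/n+84\ell\epsilon\le\beta.\qquad\blacksquare
$$

### A.3 Proof of Lemma 1

**Step 1: Solving from both ends.** Define

$$
D_t=\frac{I+\eta_tA}{1+\eta_t\theta},\qquad \gamma_t=\frac{\eta_t}{1+\eta_t\theta}\le2\eta_t,\qquad \Phi(t,s)=(D_1\cdots D_t)(D_1\cdots D_s)^{-1}
$$

for $0\le s,t\le n$. These matrices are deterministic and diagonal in the basis $U$, and $\Phi(n,0)=R$. By (10),

$$
\|\Phi(t,s)P_-\|\le1\quad(t\ge s),\qquad \|\Phi(t,s)P_+\|\le1\quad(t\le s). \tag{11}
$$

Let $y_0=x$ and $y_t=D_ty_{t-1}+f_t$, where $f_t=\gamma_tE_ty_{t-1}$. Then $y_n=y$. Unroll the recursion from time $0$ for $P_-$, and from time $n$ for $P_+$:

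$$
\begin{aligned}
P_-y_t&=\Phi(t,0)P_-g+\sum_{s\le t}\Phi(t,s)P_-f_s,\\
P_+y_t&=\Phi(t,n)P_+g-\sum_{s>t}\Phi(t,s)P_+f_s.
\end{aligned} \tag{12}
$$

**Step 2: Grouping the perturbations.** Split the integer interval $(0,n]$ repeatedly into nearly equal halves until only singletons remain. This produces $2n-1$ intervals, including $(0,n]$ itself. Put $\Gamma=\lceil\log_2n\rceil+1$. Then $\Gamma\le\log_2(4n)\le\ell/\log2$, and so $\Gamma+1\le2\ell$.

Each $s\in[n]$ lies in at most $\Gamma$ intervals. Each prefix $(0,t]$ has a partition $\mathcal P_t$ into at most $\Gamma$ of the intervals. Each suffix $(t,n]$ has such a partition $\mathcal S_t$.

For an interval $\mathcal I=(a_{\mathcal I},b_{\mathcal I}]$, let

$$
w_{\mathcal I}=\sum_{s\in\mathcal I}\big[\Phi(b_{\mathcal I},s)P_--\Phi(a_{\mathcal I},s)P_+\big]f_s.
$$

Each bracket has norm at most one, by (11) and the orthogonality of the two ranges. Stack the $w_{\mathcal I}$ into a vector $w$. Then

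$$
w=\sum_{s=1}^nF_sf_s,\qquad \|F_s\|^2\le\Gamma\le2\ell, \tag{13}
$$

for deterministic matrices $F_s$. Moreover, (12) becomes

$$
\begin{aligned}
P_-y_t&=\Phi(t,0)P_-g+\sum_{\mathcal I\in\mathcal P_t}\Phi(t,b_{\mathcal I})P_-w_{\mathcal I},\\
P_+y_t&=\Phi(t,n)P_+g+\sum_{\mathcal I\in\mathcal S_t}\Phi(t,a_{\mathcal I})P_+w_{\mathcal I}.
\end{aligned}
$$

The right sides are deterministic linear functions of $\xi=(g,w)\in\mathbb R^{2nd}$. Each has at most $\Gamma+1$ terms, whose coefficients are contractions by (11). Apply Cauchy–Schwarz to the two lines and add the squared norms. This shows that

$$
y_t=W_t\xi,\qquad \|W_t\|^2\le\Gamma+1\le2\ell, \tag{14}
$$

for deterministic matrices $W_t$.

**Step 3: Proof of (5).** Combining (13) and (14) gives

$$
w=K\xi,\qquad K=\sum_{s=1}^n\gamma_sF_sE_sW_{s-1}.
$$

The matrix $K$ does not depend on $x$, and its summands are independent and centered. Apply Lemma 4 (Appendix D) with $\omega_s=4\ell\eta_s$. By (8), with probability at least $1-\delta/(32d)$,

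$$
\|K\|\le12\,\ell T\big(\sqrt{v\ell h}+M\ell h\big)=0.12\le\tfrac18.
$$

On this event $\|w\|\le(\|g\|+\|w\|)/8$ for every $x$. Therefore

$$
\|w\|\le\tfrac17\|g\|,\qquad \|\xi\|\le\tfrac87\|g\|. \tag{15}
$$

Evaluating (12) at $t=n$ and at $t=0$ gives

$$
P_-w_{(0,n]}=P_-(y-Rx),\qquad P_+w_{(0,n]}=P_+(x-R^{-1}y).
$$

This proves (5).

**Step 4: Proof of (6).** We have $(\theta-A)_+=(\theta-A)P_-$. By (12) and (14),

$$
(\theta-A)_+(y-Rx)=K'\xi,\qquad K'=\sum_{s=1}^n\gamma_s(\theta-A)_+\Phi(n,s)E_sW_{s-1}.
$$

By (9) and (10),

$$
\|\gamma_s(\theta-A)_+\Phi(n,s)\|\le2\eta_s\max_{0\le\Delta\le2M}\Delta e^{-\Delta\tau_s/2}\le6h.
$$

Apply Lemma 4 with $\omega_s=6h\sqrt{2\ell}$, and use $hn=2\ell$. With probability at least $1-\delta/(32d)$,

$$
\|K'\|\le18\sqrt{2\ell}\,\big(h\sqrt{v\ell n}+M\ell h\big)\le36\,\ell\epsilon.
$$

Together with (15), this proves (6).

**Step 5: Proof of (7).** The matrix $\Pi^\top$ is the product for the reversed sequence $\eta_s'=\eta_{n+1-s}$, $E_s'=E_{n+1-s}^\top$. Conditions (1), (8) and (10) are unchanged, so Steps 1–3 apply to this sequence. Using primes for the resulting objects,

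$$
(A-\theta)_+(x-R^{-1}y)=-\sum_{s=1}^n\gamma_s'(A-\theta)_+\Phi'(0,s)E_s'W_{s-1}'\,\xi'.
$$

Since $\sum_{t\le s}\eta_t'=\tau_{n-s}\ge\tau_{n+1-s}$, (9) and (10) give $\|\gamma_s'(A-\theta)_+\Phi'(0,s)\|\le6h$. The calculation of Step 4 now proves (7).

We used Lemma 4 four times, so the total failure probability is at most $\delta/(8d)$. $\blacksquare$

### A.4 Proof of Lemma 2

At the cut $(\lambda_j,j)$, take $x$ in the $j$-dimensional range of $P_+$. Then $g=P_+y$, and (5) gives

$$
\|x\|\le\|R^{-1}P_+y\|+\tfrac14\|y\|\le\tfrac54\|y\|.
$$

At the cut $(\lambda_j,j-1)$, take $x$ in the kernel of $P_+\Pi$, which has dimension $d-j+1$. Then $g=P_-x$, and (5) gives

$$
\|y\|\le\|RP_-x\|+\tfrac14\|x\|\le\tfrac54\|x\|.
$$

In both cases $y=\Pi x/z(\lambda_j)$. The Courant–Fischer formulas give the two bounds. $\blacksquare$

## Appendix B: Proofs for Section 4.2

### B.1 Proof of Theorem 2

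Take $k=d$ and assume (3) and (4). Let $X=U^\top Q$ and $H=\Lambda X-X\Lambda$. Then $\|H\|=\|A-Q\Lambda Q^\top\|$. We need two bounds on the block with rows $\mathcal I$ and columns $\mathcal J$.

First, suppose the eigenvalues indexed by $\mathcal I\cup\mathcal J$ lie in an interval of length $L$. Subtracting its midpoint from $\Lambda$ leaves $H$ unchanged, so

$$
\|H_{\mathcal I\mathcal J}\|\le L\|X_{\mathcal I\mathcal J}\|. \tag{16}
$$

Second, suppose the two sets of eigenvalues lie in two intervals at distance at least $\Delta\ge2\rho$. Then

$$
\|X_{\mathcal I\mathcal J}\|\le2\beta/\Delta. \tag{17}
$$

Indeed, if $\mathcal I$ indexes the lower set, use (3) with $j=\max\mathcal J$, noting that $\lambda_j-\rho-\lambda_i\ge\Delta/2$ for $i\in\mathcal I$. Otherwise use (4) with $j=\min\mathcal J$.

We now decompose $H$ by distance from the diagonal, in the manner of a Whitney decomposition. For $r\ge0$, let $\Delta_r=2^{r+1}\rho$ and place index $i$ in the bin $b_r(i)=\lfloor(\lambda_i+M)/\Delta_r\rfloor$. Let $H^{(r)}$ retain the entries of $H$ with $|b_r(i)-b_r(j)|\le1$ and set the others to zero.

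Since $b_{r+1}=\lfloor b_r/2\rfloor$, the retained sets increase with $r$. At $r^*=\lceil\log_2n\rceil\le2\ell$ we have $\Delta_{r^*}\ge2M$, so $H^{(r^*)}=H$.

At a given level, blocks with the same offset $b_r(i)-b_r(j)$ occupy disjoint rows and disjoint columns. The norm of any sum of such blocks is therefore the largest of their norms.

The matrix $H^{(0)}$ has three offsets. By (16), each of its blocks has norm at most $2\Delta_0$. Hence $\|H^{(0)}\|\le12\rho$.

The matrix $H^{(r+1)}-H^{(r)}$ consists of whole level-$r$ blocks with offsets in $\{\pm2,\pm3\}$. By (16) and (17), each has norm at most $4\Delta_r\cdot2\beta/\Delta_r=8\beta$. Summing over offsets and levels,

$$
\|H\|\le12\rho+32\beta r^*\le12\rho+64\ell\beta\le3\cdot10^4\,\ell^2\epsilon.\qquad\blacksquare
$$

### B.2 Proof of Corollary 1

Choose a completion $\bar Q$ such that $\tilde A=\bar Q\Lambda\bar Q^\top$ satisfies $\|A-\tilde A\|\le\alpha$. Item 1 follows from $q_j^\top\tilde Aq_j=\lambda_j$. Item 2 follows from $\|(I-P_j)\tilde A\|=\lambda_{j+1}$.

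For item 3, let $Y=U_{\mathcal I}^\top Q_{\le j}$, and write $\Lambda_{[j]}$ and $\Lambda_{\mathcal I}$ for the corresponding diagonal blocks. Then

$$
U_{\mathcal I}^\top(\tilde A-A)Q_{\le j}=Y(\Lambda_{[j]}+M)-(\Lambda_{\mathcal I}+M)Y.
$$

The first term on the right has norm at least $(\lambda_j+M)\|Y\|$. The second has norm at most $(\lambda_j-\Delta+M)\|Y\|$. Hence $\Delta\|Y\|\le\alpha$.

For item 4, let $P^*=U_{\le j}U_{\le j}^\top$ and $\mathcal L=\langle A,P^*-P_j\rangle$. Item 1 gives $\mathcal L\le j\alpha$. Since $P_j$ is a leading eigenprojector of $\tilde A$,

$$
\mathcal L\le\langle A-\tilde A,P^*-P_j\rangle\le\alpha\sqrt{2j}\,\|P^*-P_j\|_F.
$$

With $p_i=u_i^\top P_ju_i$, we also have

$$
\mathcal L=\sum_{i\le j}\lambda_i(1-p_i)-\sum_{i>j}\lambda_ip_i\ge\mathrm{gap}_j\sum_{i>j}p_i=\tfrac12\mathrm{gap}_j\|P^*-P_j\|_F^2.
$$

Combining the last two displays gives $\mathcal L\le4j\alpha^2/\mathrm{gap}_j$. $\blacksquare$

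### B.3 Proof of Proposition 1

Let $D=\mathrm{diag}(1,-1,0,\dots,0)$ and $A_t=\sqrt v\,\zeta_tD$. Here the $\zeta_t$ are i.i.d. signs whose mean is either $b$ or $-b$, with $b=1/(4\sqrt n)$. Both instances satisfy (1) and have $\lambda_1=b\sqrt v$.

If $\mathrm{err}(Q;A)<b\sqrt v$, then $q_1^\top Aq_1>0$, so the sign of $q_1^\top Dq_1$ identifies the instance. The Kullback–Leibler divergence between the two sample laws is $nb\log\frac{1+b}{1-b}\le1/6$. By Pinsker's inequality, their total variation distance is below $1/3$. Every test therefore errs with probability at least $1/3$ on one of the instances. $\blacksquare$

## Appendix C: Proofs for Section 4.3

Let $\Psi(Q)\in\mathbb R^{d\times k}$ be a function of the input that, for each $Q$, changes by at most $S$ in Frobenius norm between neighbors. In Algorithm 1, replace $A_tQ_{t-1}$ by $\Psi(Q_{t-1})+G_t$. The entries of $G_t$ are independent $\mathcal N(0,\sigma^2)$ variables with $\sigma^2=nS^2/\mu^2$.

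A Gaussian mechanism of sensitivity $S$ is $S^2/(2\sigma^2)$-zCDP, and this parameter adds under adaptive composition [BS16]. Thus the entire sequence $(Q_t)$ is $\mu$-private. Given a norm bound $B$, we use the schedule (2) with

$$
v=\sigma^2d,\qquad M=B+\sigma(2\sqrt d+\sqrt{2\ell}).
$$

**Lemma 3.** *Suppose this iteration is run with $AQ$ in place of $\Psi(Q)$, where $\|A\|\le B$. With probability at least $1-2\delta$, $\mathrm{err}(Q;A)=\tilde O(S\sqrt d/\mu+B/n)$.*

*Proof.* Realize $G_t$ as $Z_tQ_{t-1}$, where the $Z_t$ are independent $d\times d$ matrices with i.i.d. $\mathcal N(0,\sigma^2)$ entries. This has the correct conditional law because $Q_{t-1}$ has orthonormal columns.

Let $E_t=Z_t\mathbf 1\{\|Z_t\|\le M\}$. These matrices are centered by symmetry, and they satisfy (1). Gaussian concentration gives $\mathbb P(\|Z_t\|>M)\le e^{-\ell}\le\delta/n$. Hence, with probability at least $1-\delta$, the run agrees with Algorithm 1 on $A+E_t$. Now apply Theorem 2, using $\sqrt{v/n}=S\sqrt d/\mu$ and $\sigma/n\le S/\mu$. $\blacksquare$

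Couple the clipped and unclipped runs through $Q_0$ and the $Z_t$. If the clipping threshold is never exceeded in one of them, the two runs coincide. It remains to choose $\Psi$ and show that this is likely.

*Proof of Theorem 3(a).* Let $\kappa^2=(2d+12\ell)(2k+12\ell)$. Scale each $a_ia_i^\top Q$ down to Frobenius norm at most $\kappa$, and let $\Psi(Q)$ be the average. We can take $S=2\kappa/N$.

Let $\mathcal B_i$ be the event that $\|a_i\|\,\|Q_t^\top a_i\|>\kappa$ for some $t<n$. We use privacy to decouple $a_i$ from the iterates, as in [DFH+15].

Consider first the private run with record $i$ replaced by zero, whose iterates are independent of $a_i$. For a fixed projector $P$ of rank $r$, [HKZ12] gives $\mathbb P(\|Pa_i\|^2>2r+3u)\le e^{-u}$. For the iterates of this run, $\mathcal B_i$ therefore has probability at most $(n+1)e^{-4\ell}$.

Conditionally on the records, the true run has Rényi divergence of order two at most $\mu^2\le1$ from this run. Apply Cauchy–Schwarz conditionally, and then Jensen's inequality over the records. In the true run,

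$$
\mathbb P(\mathcal B_i)\le\sqrt{e(n+1)e^{-4\ell}}\le\delta/N.
$$

So no clipping occurs, with probability at least $1-\delta$.

Let $\hat\Sigma=N^{-1}\sum_ia_ia_i^\top$. With probability at least $1-\delta$, we have $\|\hat\Sigma-\Sigma\|\le C\sqrt{(d+\ell)/N}$ for an absolute constant $C$ [Wai19, Theorem 6.5]. Since $\Sigma\preceq I$, we may condition on such records and apply Lemma 3 to $\hat\Sigma$ with $B=1+C$. Finally, Weyl's inequality gives $\mathrm{err}(Q;\Sigma)\le\mathrm{err}(Q;\hat\Sigma)+2\|\hat\Sigma-\Sigma\|$. $\blacksquare$

*Proof of Theorem 3(b).* Let $\kappa^2=6k\nu\ell/d$. Obtain $Q'$ by scaling each row of $Q$ down to norm at most $\kappa$, and put $\Psi(Q)=AQ'$. We can take $S=\sqrt2\kappa$.

We use the sign symmetry observed in [HP14]. Let $J=U\,\mathrm{diag}(\zeta)\,U^\top$ for a sign vector $\zeta$. This orthogonal matrix commutes with $A$ and preserves the joint law of $Q_0$ and the $G_t$. In the unclipped run, $JQ_t$ therefore has the same law as $Q_t$.

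Take $\zeta$ uniformly at random. For a unit vector $q$, we have $(Jq)_i=\sum_m\zeta_mU_{im}\langle u_m,q\rangle$, and the squared coefficients sum to at most $\nu/d$. By Hoeffding's inequality, each entry of $Q_t$ has square larger than $6\nu\ell/d$ with probability at most $2e^{-3\ell}$. A union bound over $dkn$ entries shows that no clipping occurs, with probability at least $1-\delta$.

Lemma 3 completes the proof, since $S\sqrt d=\sqrt{12k\nu\ell}$ and $B/n\le1\le\sqrt{k\nu}/\mu$. $\blacksquare$

## Appendix D: A weighted matrix Bernstein inequality

**Lemma 4.** *Assume (1). Let $L_s$ and $N_s$ be deterministic matrices with $\|L_s\|\|N_s\|\le\omega_s$. Suppose the products $L_sE_sN_s$ have a common size, with at most $2nd$ rows and at most $2nd$ columns. With probability at least $1-\delta/(32d)$,*

$$
\Big\|\sum_sL_sE_sN_s\Big\|\le3\Big(\sqrt{v\ell\textstyle\sum_s\omega_s^2}+M\ell\max_s\omega_s\Big).
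$$

*Proof.* Let $Y_s$ be independent centered $d_1\times d_2$ matrices with $\|Y_s\|\le b$. Suppose that $\|\sum_s\mathbb EY_sY_s^\top\|$ and $\|\sum_s\mathbb EY_s^\top Y_s\|$ are at most $\mathcal V$. The matrix Bernstein inequality [Tro15, Theorem 6.1.1] gives

$$
\mathbb P\Big(\Big\|\sum_sY_s\Big\|>\sqrt{2\mathcal Vu}+\tfrac23bu\Big)\le(d_1+d_2)e^{-u}.
$$

For $Y_s=L_sE_sN_s$, we have $\mathbb EY_sY_s^\top\preceq\|N_s\|^2L_s(\mathbb EE_sE_s^\top)L_s^\top$, and similarly for the transpose. So we may take $\mathcal V=v\sum_s\omega_s^2$ and $b=M\max_s\omega_s$. Set $u=4\ell$ and note that $4nd\,e^{-4\ell}\le\delta/(32d)$. $\blacksquare$

## Appendix E: Overlap of the random initialization

**Lemma 5.** *Let $V$ be a fixed orthogonal matrix and let $Q_0$ be a uniformly random $d\times d$ orthogonal matrix. With probability at least $1-\delta/2$, for all $j\in[d]$:*

- *$\|V_{\le j}^\top x\|\ge e^{-4\ell}\|x\|$ for every $x\in\mathrm{span}((Q_0)_{\le j})$;*
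- *$\|V_{\ge j}^\top x\|\ge e^{-4\ell}\|x\|$ for every $x$ orthogonal to $(Q_0)_{<j}$.*

*Proof.* Realize $Q_0$ as the orthonormal QR factor of a standard Gaussian matrix $Z$. Then $G_j=V_{\le j}^\top Z_{\le j}$ is a standard Gaussian $j\times j$ matrix, and

$$
\sigma_j\big(V_{\le j}^\top(Q_0)_{\le j}\big)\ge\sigma_j(G_j)/\|Z\|.
$$

The distance from a column of $G_j$ to the span of its other columns has the law of $|\mathcal N(0,1)|$. Over all $j$ there are at most $d^2$ such distances. With probability at least $1-\delta/4$, all of them are at least $\delta/(4d^2)$. Their reciprocals are the row norms of $G_j^{-1}$, so $\sigma_j(G_j)\ge\delta/(4d^{5/2})$.

By Markov's inequality, $\|Z\|\le\|Z\|_F\le2d/\sqrt\delta$ with probability at least $1-\delta/4$. The first claim follows, because $\delta^{3/2}/(8d^{7/2})\ge e^{-4\ell}$.

The second claim is trivial for $j=1$. For $j>1$, the first claim at $j-1$ gives

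$$
V_{<j}^\top(Q_0)_{\ge j}(Q_0)_{\ge j}^\top V_{<j}=I-V_{<j}^\top(Q_0)_{<j}(Q_0)_{<j}^\top V_{<j}\preceq(1-e^{-8\ell})I.
$$

Hence $\|V_{<j}^\top x\|^2\le(1-e^{-8\ell})\|x\|^2$ for every $x$ orthogonal to $(Q_0)_{<j}$, which is the second claim. $\blacksquare$
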